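# Plant-Independent Co-Design for Learning LQG Controllers, up to Polynomial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difficulty of learning a Linear Quadratic Gaussian (LQG) controller depends on the sensors and actuators, which must be chosen before the plant is known. We show that, up to a polynomial loss, they can be chosen at random, provided there are spare channels. We consider $n$-state plants with identity cost weights and noise covariances, whose channels are linear combinations of a library of candidate devices. We define a spectral fragility index $\mathfrak F_p$ and prove that every norm-bounded design with $p$ channels has cost at least of order $(\mathfrak F_p/\sqrt n)^{1/5}$. Conversely, with high probability, $p+k$ Gaussian channels have cost at most a polynomial of degree $O(1+p/k)$ in $\mathfrak F_p$ and the dimensions. No stability, normality or eigenvalue separation is assumed. For designs that do not know the plant, the degree must grow linearly in $p/k$, and for $k=0$ the loss can be exponential in $n$. Random designs also make learning tractable. Given an upper bound on the index, polynomially many open-loop trajectories yield a robustly stabilizing controller of polynomial cost. For unrestricted libraries and at most $p$ unknown parameters, the Hessian–Fisher hardness measure of Lee et al. obeys a bound of the same form.

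## I. Introduction

Lee, Tsiamis, Matni, Morari and Lygeros [1] showed that fragile partially observed control problems can require very large datasets, and that the choice of sensor affects this requirement. They proposed choosing the hardware to minimize the cost of control plus the cost of learning. They left open a basic obstacle: both terms depend on the plant, which is unknown when the hardware is chosen.

Two questions lie behind this obstacle. Which plants are fragile under every choice of $p$ sensors and actuators? For the other plants, how much must a designer know in order to avoid fragility? In high dimension, good and bad designs can differ by an exponential factor. We answer both questions at the scale of polynomial versus superpolynomial growth, up to a factor of two in the number of channels.

### A. Contributions

The results concern identity weights and noise covariances, and channels formed by linear mixing of a given library.

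- **An index of intrinsic fragility.** We define an explicit index $\mathfrak F_p$ that lower bounds the cost of every norm-bounded $p$-channel design (Theorem 1). It contains both the Hautus multiplicity condition and the product of the unstable eigenvalues.
- **Random designs attain it up to a polynomial.** With high probability, $p+k$ Gaussian channels have cost polynomial in the index and the dimensions, with degree $O(1+p/k)$ (Theorem 2). Thus $2p$ channels chosen without a model compete with the best $p$ channels chosen with one, with an absolute degree. The same holds for small random perturbations of any design with $p+k$ channels.
- **The degree has the right order.** For every plant-independent design it must grow linearly in $p/k$. With no spare channel the loss can be exponential (Theorem 3).
- **Learning is also polynomial.** For unrestricted libraries and at most $p$ unknown parameters, we bound the co-design objective of [1]. When the state matrix is entirely unknown, a learner given an upper bound on the index finds a controller of polynomial cost from polynomially many trajectories (Theorem 4).

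We do not optimize the absolute constants in the exponents, and we do not compute the exact minimizer of the objective in [1].

### B. Related Work

*Hardness of learning to control.* Identification and stabilization can require a number of samples exponential in the state dimension [2]–[4]. The bounds in [1] are instance specific and cover partial observations. These works chiefly analyze given sensors and actuators. We ask whether any choice is good, and whether a good one can be made without a model.

*Design of sensors and actuators.* Co-design algorithms for a known model appear in [5], [6], and sensor allocation for an unknown stable system is studied in [7]. Lower bounds on control energy in terms of eigenvalue locations and the number of inputs are given in [8], [9]. Classically, a generic $p$-input matrix stabilizes a plant exactly when no eigenvalue on or outside the unit circle has geometric multiplicity above $p$ (see [10]). This says nothing about cost. Our index is a quantitative version of that condition. It is related to the data-rate theorem [11] and to Poisson integral constraints [12].

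*Random Krylov matrices and Bézout identities.* The closest probabilistic results that we know bound the smallest singular value of a random block Krylov matrix generated by a symmetric matrix with separated eigenvalues [13], [14]. Here the matrix is arbitrary, and the benchmark is the best design for that matrix. The principle that a rational function of moderate degree rarely has a large derivative is in the spirit of [14]. Reducing stabilization to a Bézout identity is classical [15], and we use Hörmander's construction [16] to solve one. The new step is to differentiate the plant's zero-to-zero trajectories with respect to the design, which turns a matrix Bézout problem into a scalar one. Our learning algorithm is a standard combination of regression and coprime-factor synthesis (compare [17]).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $X^*$ is the conjugate transpose. We write $\operatorname{vol}(X)=\det(X^*X)^{1/2}$, and $X_{\mathcal I}$ for the columns of $X$ indexed by $\mathcal I$. The variable $z$ is the unit *delay*, so stable transfer functions are analytic on $|z|\le1$. Unless stated otherwise, $c$ is a positive absolute constant that may change between occurrences.

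## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $A\in\mathbb R^{n\times n}$ is unknown and $w_t,v_t$ are independent standard Gaussian white noises.

The designer has an actuator library $\mathsf B\in\mathbb R^{n\times\ell}$ and a sensor library $\mathsf C\in\mathbb R^{\ell\times n}$, both of norm at most one. A *design with $q$ channels* is a pair $\Gamma,\Gamma'\in\mathbb R^{\ell\times q}$, which gives
$$B=\mathsf B\Gamma,\qquad C=\Gamma'^{\top}\mathsf C .$$
It is *admissible* if $\|\Gamma\|,\|\Gamma'\|\le1$. Selecting $q$ distinct devices from each library is one example. The libraries are *unrestricted* if $\mathsf B=\mathsf C=I$.

### A. Objective

Let $J(K)$ be the long-run average of $\mathbf E[\|x_t\|^2+\|u_t\|^2]$ under a strictly causal controller $K$, and let $J^\star(B,C)$ be its infimum. Our benchmark is
$$J_p^{\rm opt}=\inf\{J^\star(B,C):\text{admissible designs with }p\text{ channels}\}.$$
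This benchmark knows $A$ both when it selects the hardware and when it selects the controller.

For a parametric family $A(\theta)$ and $N$ trajectories of data, the co-design objective of [1] is
$$J^\star(B,C)+\frac{\operatorname{tr}(H\,\mathsf{FI}^{-1})}{N}.\tag{1}$$
Here $H$ is the Hessian of the cost of the certainty-equivalent controller with respect to the parameter estimate, and $\mathsf{FI}$ is the Fisher information of one trajectory. No admissible $p$-channel design makes (1) smaller than $J_p^{\rm opt}$.

### B. Assumptions

**Assumption 1 (Random design).** Let $p,k\ge1$ and $q=p+k$. The design is
$$\Gamma=\bar\Gamma+\sigma G,\qquad \Gamma'=\bar\Gamma'+\sigma G',$$
where $(\bar\Gamma,\bar\Gamma')$ is any fixed admissible $q$-channel design, $0<\sigma\le1$, and $G,G'$ have independent standard Gaussian entries.

Throughout, $\beta\in(0,1)$ is a failure probability. The choice $\bar\Gamma=\bar\Gamma'=0$ and $\sigma=\beta/\sqrt{\ell q}$ uses no knowledge of the plant, and it is admissible with probability at least $1-2\beta$.

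### C. Review of LQG Optimal Control

Let $P=P(A,B)$ be the control Riccati solution. Thus $x_0^\top Px_0$ is the minimum of $\sum_{t\ge0}(\|x_t\|^2+\|u_t\|^2)$ for the noiseless plant. Set $\|P\|=\infty$ if $(A,B)$ is not stabilizable. The matrix $P$ is nonincreasing in $BB^\top$.

The optimal gain $F$ and the matrix $A^c=A+BF$ satisfy $P=(A^c)^\top PA^c+I+F^\top F$. Hence $\|P\|\le\kappa$ implies
$$I+F^\top F\preceq\kappa I,\qquad \|(A^c)^t\|\le\sqrt\kappa\,\Big(1-\frac1{2\kappa}\Big)^t.\tag{2}$$
The prediction error covariance is $\Sigma=P(A^\top,C^\top)$. The Kalman gain $L$ and the matrix $A^o=A-LC$ satisfy the dual bounds.

Put $\Psi=I+B^\top PB$ and $\Sigma_e=I+C\Sigma C^\top$. The standard formulas
$$J^\star=\operatorname{tr}P+\operatorname{tr}(\Sigma F^\top\Psi F)=\operatorname{tr}\Sigma+\operatorname{tr}(PL\Sigma_eL^\top)$$
give
$$\max\{\|P\|,\|\Sigma\|\}\le J^\star\le n\|P\|\big(1+\|A\|^2\|\Sigma\|\big).\tag{3}$$
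As in [1], experiments start from $x_0\sim\mathcal N(0,\Sigma)$.

## III. Fundamental Limits

Let $E(z)=I-zA$, and expand
$$\det\big(E(z)E(z)^*+t\,\mathsf B\mathsf B^\top\big)=\sum_{j\ge0}t^jd_j(z).$$
By the Cauchy–Binet formula, $d_j(z)$ is the sum of the squared moduli of those $n\times n$ minors of $[E(z)\ \ \mathsf B]$ that use $j$ columns of $\mathsf B$. The index compares two quantities built from this expansion.

*a) What $p$ channels can supply:*
$$D_p(z)=\Big(\sum_{j\le p}d_j(z)\Big)^{1/2}.$$

*b) What the plant demands:* for $\epsilon\in(0,1]$, let $\chi_\epsilon$ be a polynomial without zeros in $|z|<1+\epsilon$ such that
$$|\chi_\epsilon(z)|^2=\det\big(E(z)E(z)^*+\epsilon^2\mathsf B\mathsf B^\top\big)\qquad\text{on }|z|=1+\epsilon .$$
It exists, and is unique up to a phase, by the Fejér–Riesz theorem.

**Definition 1 (Fragility index).** Set
$$\Omega_p(\epsilon)=\max\Big\{1,\ \sup_{|z|\le1}\frac{|\chi_\epsilon(z)|}{D_p(z)}\Big\},\qquad
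\mathfrak F_p(A,\mathsf B)=\|P(A,\mathsf B)\|\inf_{0<\epsilon\le1}\frac{\Omega_p(\epsilon)^{1/p}}{\epsilon}.$$
The index of the co-design problem is $\mathfrak F_p=\max\{\mathfrak F_p(A,\mathsf B),\mathfrak F_p(A^\top,\mathsf C^\top)\}$.

The definition involves no optimization over designs. The first factor in $\mathfrak F_p(A,\mathsf B)$ is the cost when the whole library is used. The second measures the price of having only $p$ channels.

**Theorem 1 (Limit for every design).** *If $\Gamma$ has $p$ columns and $\|\Gamma\|\le1$, then*
$$\mathfrak F_p(A,\mathsf B)\le40\sqrt n\,\|P(A,\mathsf B\Gamma)\|^5 .$$
*Consequently $J_p^{\rm opt}\ge\big(\mathfrak F_p/(40\sqrt n)\big)^{1/5}$.*

Our main result is a converse to this bound.

**Theorem 2 (Random designs).** *Let Assumption 1 hold and suppose that $\mathfrak F_p(A,\mathsf B)<\infty$. Fix $\epsilon\in(0,1]$ and put $\Lambda=2n\ell q/(\sigma\beta\epsilon)$. With probability at least $1-\beta$, the pair $(A,\mathsf B\Gamma)$ is stabilizable and*
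$$P(A,\mathsf B\Gamma)\preceq\Lambda^{c(1+p/k)}\;\Omega_p(\epsilon)^{6/k}\;P(A,\mathsf B).$$

Both theorems are proved in Section VI. To state their consequences, define
$$\Theta=\Big(\frac{n\ell q\,\mathfrak F_p}{\sigma\beta}\Big)^{1+p/k}.$$

**Corollary 1 (Co-design without a model).** *Let Assumption 1 hold. With probability at least $1-\beta$,*
$$J^\star(B,C)\le\Theta^{c},\qquad\text{and hence}\qquad J^\star(B,C)\le\Big(\frac{n\ell q\,J_p^{\rm opt}}{\sigma\beta}\Big)^{c(1+p/k)}.$$

*Proof.* We may assume that $\mathfrak F_p<\infty$. Choose $\epsilon$ within a factor two of the infimum in Definition 1. Then $1/\epsilon$ and $\Omega_p(\epsilon)^{1/p}$ are at most $2\mathfrak F_p$. Theorem 2 and its transpose, each with failure probability $\beta/2$, give $\|P\|,\|\Sigma\|\le\Theta^c$. Applying (2) to the whole library gives $\|A\|\le2\mathfrak F_p^{1/2}$. The first bound follows from (3), and the second from Theorem 1. ∎

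Consider a sequence of plants with $p$ and $\ell$ polynomial in $n$. If $\mathfrak F_p$ is superpolynomial, then no admissible $p$-channel design has polynomial cost, whatever the amount of data. If $\mathfrak F_p$ is polynomial, then $2p$ random channels have polynomial cost. For bounded $p$, already $p+1$ channels do.

**Remark 1 (What the index measures).** $D_p(z)>0$ exactly when $[E(z)\ \ \mathsf B]$ has full row rank and $\dim\ker E(z)\le p$. Finiteness of the index is therefore the classical multiplicity condition, together with stabilizability by the library. At $z=0$, Jensen's formula and the bound $D_p(0)^2\le(n+1)^p$ give
$$\mathfrak F_p(A,\mathsf B)\ge\frac1{\sqrt{n+1}}\prod_{|\lambda_i(A)|>1}|\lambda_i(A)|^{1/p}.$$
Other values of $z$ give Poisson-weighted versions of this bound. The parameter $\epsilon$ makes the index sensitive to slow modes and transient growth.

**Remark 2 (Sensors versus actuators).** For unrestricted libraries, $\Omega_p$ depends only on the singular values of $E(z)$, so it is the same for $A$ and $A^\top$. Also $1+\|A\|^2/2\le\|P(A,I)\|\le1+\|A\|^2$. The actuator and sensor indices thus agree within a factor two. In particular, if $p$ actuators regulate a plant at polynomial cost under state feedback, then $2p$ random sensors estimate its state with polynomial error, with high probability.

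The spare channels cannot be dispensed with.

**Theorem 3 (Necessity of spare channels).** *Fix $p\ge1$ and $k\ge0$, and let the libraries be unrestricted. There is $c_0=c_0(p,k)>0$ such that the following holds for all large multiples $n$ of $p$. For every probability distribution on admissible designs with $p+k$ channels, there is a plant with $\|A\|\le9$ and $J_p^{\rm opt}\le cn^5$ for which, with probability at least $0.9$,*
$$J^\star(B,C)\ge\begin{cases}c_0\,n^{p/(2k)-4},&k\ge1,\\ e^{c_0n},&k=0.\end{cases}$$

The plant is constructed in Section V.

## IV. Learning with a Random Design

In this section, the data are independent open-loop trajectories with standard Gaussian white inputs. No stabilizing controller is supplied. We place no constraint on the size of the state during an experiment.

**Theorem 4 (Cost of learning).** *Let Assumption 1 hold and let $\mathfrak F_p<\infty$.*

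*(a) Suppose that the libraries are unrestricted, and that $A=A(\theta^\star)$ belongs to an analytic family with at most $p$ parameters whose partial derivatives at $\theta^\star$ are linearly independent. For trajectories of any length at least three, with probability at least $1-\beta$,*
$$\operatorname{tr}(H\,\mathsf{FI}^{-1})\le\Theta^c ,$$
*and the objective (1) is at most $\Theta^c$ for every $N\ge1$.*

*(b) For arbitrary libraries, suppose that the learner knows only the dimensions and a number $\bar\Theta\ge\Theta$. From $\bar\Theta^c$ trajectories of length at most $\bar\Theta^c$, least squares and a linear program produce a strictly causal controller $K$. With probability at least $1-2\beta$, this controller is internally stabilizing and $J(K)\le\bar\Theta^c$. It remains stabilizing under stable perturbations, of $\mathcal H_\infty$ norm at most $\bar\Theta^{-c}$, of the coprime factors $\tilde M,\tilde N$ defined below.*

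*Proof.* Replacing $\beta$ by a constant fraction of itself changes only $c$. We work on the event that Corollary 1 holds and $\|B\|,\|C\|\le\Lambda_0:=2n\ell q/(\sigma\beta)$. Then $A,B,C,P,\Sigma$ all have norm at most $\Theta^c$.

**Part (a).** The trace is invariant under linear reparametrization. We may therefore assume that each unit parameter direction $\nu$ gives a derivative $\dot A$ with $\|\dot A\|_F=1$.

By [1, Proposition 1],
$$\nu^\top H\nu=2\operatorname{tr}\big(\Psi[\dot F\ \ F]\Sigma_H[\dot F\ \ F]^\top\big).$$
Here $\Sigma_H$ is the stationary covariance of the system with state matrix $\begin{bmatrix}A^c&0\\ \dot A&A^o\end{bmatrix}$ and input matrix $\begin{bmatrix}L\\ \dot L\end{bmatrix}$, driven by white noise of covariance $\Sigma_e$. The derivatives $\dot P,\dot\Sigma$ solve Lyapunov equations in $A^c,A^o$, and $\Psi^{-1},\Sigma_e^{-1}\preceq I$. Hence (2) bounds $\dot P,\dot\Sigma,\dot F,\dot L$ and $\Sigma_H$ by $\Theta^c$. Thus $\|H\|\le\Theta^c$.

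Given the inputs, $y_2$ is Gaussian with mean $CABu_0+CBu_1$ and covariance at most $\Theta^cI$. Therefore
$$\nu^\top\mathsf{FI}\,\nu\ge\Theta^{-c}\|C\dot AB\|_F^2 .$$

Let $\mathcal X$ be a fixed space of $n\times n$ matrices of dimension at most $p$. If $X\in\mathcal X$ and $\|X\|_F=1$, some unit vector $a$ has $\|X^\top a\|\ge n^{-1/2}$. The $q$ entries of $a^\top XB$ are independent Gaussians, so
$$\mathbf P(\|XB\|_F\le2s)\le(2s\sqrt n/\sigma)^q .$$
The unit sphere of $\mathcal X$ has an $(s/\Lambda_0)$-net with at most $(3\Lambda_0/s)^p$ points. Take $s=\Lambda_0^{-cq/k}$. A union bound shows that, outside an event of probability $\beta$, we have $\|XB\|_F\ge s\|X\|_F$ on $\mathcal X$.

Apply this to the space of derivatives $\dot A$. Then condition on $B$, and apply the transposed argument to $C$ and the space of matrices $\dot AB$. We obtain $\|C\dot AB\|_F\ge s^2$ for every unit $\nu$. Hence $\mathsf{FI}\succeq\Theta^{-c}I$, which proves (a).

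**Part (b).** Let $\kappa=\bar\Theta^c$ bound the dimensions, $1/\beta$, and the five norms above. The standard factors
$$\tilde M=I-zC(I-zA^o)^{-1}L,\qquad \tilde N=zC(I-zA^o)^{-1}B,$$
$$V=I+zC(I-zA^c)^{-1}L,\qquad U=zF(I-zA^c)^{-1}L$$
satisfy $\tilde MV-\tilde NU=I$ and $\tilde My-\tilde Nu=e$, where $e$ is the innovation [15].

Let $\|\cdot\|_1$ sum the absolute values of all entries of all Taylor coefficients. This norm is submultiplicative and dominates the $\mathcal H_\infty$ norm. By (2), each of the four factors has norm at most $\kappa^{c_1}$, for an absolute constant $c_1$. Its tail beyond degree $T$ has norm at most $\kappa^{c_1}e^{-T/(2\kappa)}$.

Regress $y_T$ on $\zeta=(y_{0:T-1},u_{0:T-1})$ across the $N$ trajectories. The true coefficients are those of $I-\tilde M$ and $\tilde N$, and the residual $e_T$ is independent of $\zeta$. Let $\mathcal R$ map the stacked process noise to the stacked outputs. Then
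$$\operatorname{Var}(a^\top y+b^\top u)\ge\|a\|^2+\|\mathcal R^\top a\|^2+\|b+(I\otimes B)^\top\mathcal R^\top a\|^2\ge\|a\|^2+\frac{\|b\|^2}{1+\kappa^2}.$$
Thus $\operatorname{Cov}(\zeta)\succeq(1+\kappa^2)^{-1}I$. The regressors are Gaussian, so the mean squared Frobenius error of least squares is
$$\frac{\operatorname{tr}(\Sigma_e)\operatorname{tr}(\operatorname{Cov}(\zeta)^{-1})}{N-2qT-1}.$$

Put $\eta=\kappa^{-c_1}/16$. Choose first $T$ and then $N$ as large fixed powers of $\kappa$. All four tails are then at most $\eta/2$. By Markov's inequality, with probability at least $1-\beta$ the estimates satisfy $\|\hat M-\tilde M\|_1,\|\hat N-\tilde N\|_1\le\eta$.

Now find polynomials $\hat V,\hat U$ of degree at most $T$ such that
$$\hat V(0)=I,\quad\hat U(0)=0,\quad\|\hat V\|_1,\|\hat U\|_1\le\kappa^{c_1},\quad\|\hat M\hat V-\hat N\hat U-I\|_1\le\tfrac14 .$$
This is a linear program, and the truncations of $V,U$ are feasible. For any solution, $\Delta=\tilde M\hat V-\tilde N\hat U$ satisfies $\|\Delta-I\|_{\mathcal H_\infty}\le3/8$. This norm stays at most $1/2$ if $\tilde M,\tilde N$ are each perturbed by at most $\eta$.

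Hence $\Delta$ has a stable inverse, and $K=\hat U\hat V^{-1}$ is internally stabilizing [15, Lemma 5.10]. In closed loop, $y=\hat V\Delta^{-1}e$ and $u=\hat U\Delta^{-1}e$ have variance at most $\kappa^c$. The Kalman estimate is a filter of $(y,u)$ with gain at most $\kappa^c$, and its error has covariance $\Sigma$. Therefore $J(K)\le\kappa^c$. ∎

## V. An Example of a Challenging Problem

We prove Theorem 3 using $p$ parallel chains of slightly unstable all-pass sections. Let $n=p\tau$ and $a=1-1/\tau$, and let $S$ be the block down-shift on $(\mathbb R^p)^\tau$. Define
$$A_1=(aI+S)^{-1}(I+aS)=aI+(1-a^2)(aI+S)^{-1},\qquad Z=A_1^{-1}.$$
Since $a^{-\tau}\le4$, we have $\|(aI+S)^{-1}\|\le4\tau$ and $\|A_1\|\le9$. Direct expansion gives, for every $X$,
$$(I+aS)(X-ZXZ^\top)(I+aS)^\top=(1-a^2)(X-SXS^\top).\tag{4}$$

### A. A Good Design Exists

Taking $X=I$ in (4) shows that $I-ZZ^\top=bb^\top$, where $b$ has $p$ columns and $\|b\|\le1$. With $B=A_1b/9$ and $u=-9b^\top x$, the closed-loop matrix is $Z^\top$.

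The shift $S$ is similar to $aS$ through a diagonal matrix of condition number at most $4$. Von Neumann's inequality therefore gives
$$\|Z^t\|\le4\max_{|w|\le a}\Big|\frac{a+w}{1+aw}\Big|^t\le4\Big(1-\frac1{2\tau^2}\Big)^t .$$
Thus $\|P\|\le c\tau^2$. Reversing the order of the blocks transforms $A_1$ into $A_1^\top$, so $p$ sensors achieve $\|\Sigma\|\le c\tau^2$. By (3), $J_p^{\rm opt}\le cn^5$ for every orthogonal conjugate of $A_1$.

### B. Reduction to a Gaussian Design

Let $A=OA_1O^\top$, with $O$ uniformly distributed on the orthogonal group and independent of the design. Put $q=p+k$.

The matrix $O^\top BB^\top O$ is dominated by the projection onto a uniformly random $q$-dimensional subspace. Realize this subspace as the range of a standard Gaussian matrix $G\in\mathbb R^{n\times q}$. With probability tending to one, the singular values of $G$ lie in $[1,2\sqrt n]$. On that event, $\|P(A,B)\|\ge\|P(A_1,G)\|$.

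It therefore suffices to bound $P:=P(A_1,G)$ from below with probability at least $0.95-o(1)$. Fubini's theorem then supplies a deterministic $O$.

### C. The Gaussian Design Is Costly

We may assume that $\|P\|<\infty$. Any input of finite cost satisfies $x_0=-\sum_{t\ge0}Z^{t+1}Gu_t$. Hence $\|P\|\ge1/\lambda_{\min}(X)$, where $X=\sum_{t\ge1}Z^tGG^\top(Z^t)^\top$. By (4),
$$X=(1-a^2)^{-1}(aI+S)\mathcal T\mathcal T^\top(aI+S)^\top,\qquad \mathcal T=[G\ \ SG\ \cdots\ S^{\tau-1}G].$$
It follows that $\mathcal T$ has a right inverse of norm at most $2\sqrt{\tau\|P\|}$.

Split $G$ into $p\times q$ blocks $G_j$, and put $G(w)=\sum_{j<\tau}G_jw^j$. The matrix $\mathcal T$ represents multiplication by $G(w)$ modulo $w^\tau$. So there is a matrix polynomial $Y$ with $G(w)Y(w)=I$ modulo $w^\tau$ and
$$1\le M:=\|G(\cdot)\|_{\mathcal H_\infty}\|Y\|_{\mathcal H_\infty}\le4n^2\|P\|^{1/2}.\tag{5}$$
By Schwarz's lemma, $\|G(w)Y(w)-I\|\le2M|w|^\tau$.

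Fix $\varrho<1$, and suppose that $4M\varrho^\tau\le1$. Then $GY$ is invertible on $|w|\le\varrho$, with inverse of norm at most $2$. Let $V_0$ be an orthonormal basis of $\ker G(0)$, and put
$$V(w)=\big(I-Y(GY)^{-1}G\big)(w)\,V_0 .$$
This holomorphic $q\times k$ matrix satisfies $GV=0$, $V(0)=V_0$ and $\|V\|\le3M$.

Since $G(w)$ has full row rank, the maximal minors of $V$ equal the signed complementary minors of $G$ times one holomorphic function $\omega$. Thus $\operatorname{vol}(V)=|\omega|\operatorname{vol}(G^*)$. For $k=0$, take $\operatorname{vol}(V)=1$ and $\omega=1/\det G$. Subharmonicity of $\log|\omega|$ gives
$$k\log(3M)\ge\frac1{2\pi}\int_0^{2\pi}\log\operatorname{vol}\big(G(\varrho e^{i\phi})^*\big)\,d\phi-\log\operatorname{vol}\big(G(0)^*\big).\tag{6}$$

At each point of $|w|=\varrho$, the entries of $G(w)$ are independent centered Gaussians in $\mathbb C$, with second moment $v_\varrho=\sum_{j<\tau}\varrho^{2j}$. The volume is the product of the distances of each row from the span of the earlier rows. Conditionally on the earlier rows, such a distance is below $t\sqrt{v_\varrho}$ with probability at most $2t$. The negative part of $\log(\operatorname{vol}(G(w)^*)/v_\varrho^{p/2})$ therefore has mean at most $2p$.

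The law of $G(0)$ does not depend on $\tau$. By Markov's inequality, with probability at least $0.95$ the right side of (6) is at least
$$\tfrac p2\log v_\varrho-c_2(p,k).$$

For $k\ge1$, take $\varrho=1-\tau^{-1/2}$, so that $v_\varrho\ge c\sqrt\tau$. Either $4M\varrho^\tau>1$, or (6) applies. For large $\tau$, both cases give $M\ge c_3(p,k)\tau^{p/(4k)}$.

For $k=0$, fix $\varrho$ so close to one that the lower bound on the right side of (6) is positive for large $\tau$. Then (6) is impossible, so $M>\varrho^{-\tau}/4$.

In both cases, (5) and (3) complete the proof of Theorem 3. ∎

## VI. Proofs of the Main Bounds

We first prove Theorem 1. For Theorem 2, call a polynomial pair $(x(z),u(z))$ with $Ex=Bu$ a *null motion*. Its coefficients form a trajectory that starts and ends at rest.

The proof shows that spare channels create null motions whose inputs are never all small at a point of the unit disk. Differentiating these motions with respect to the design shows how to imitate any library actuator, up to a scalar filter. A scalar Bézout identity then removes the filter.

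### A. Proof of Theorem 1

Let $B=\mathsf B\Gamma$ and $\kappa=\|P(A,B)\|<\infty$. Put $E_0=I-zA^c$ and $\epsilon=1/(4\sqrt n\,\kappa^{3/2})$. By (2), $\|E_0^{-1}\|\le4\kappa^{3/2}$ on $|z|\le1+\epsilon$.

Write $E=E_0Y$, where $Y=I+zE_0^{-1}BF$. Then $\|Y\|\le6\kappa^2$. Since $Y-I$ has rank at most $p$, at most $p$ singular values of $Y$ exceed one. On $|z|=1+\epsilon$ we get
$$|\chi_\epsilon|^2\le|\det E_0|^2\det(YY^*+n^{-1}I)\le e\,(6\kappa^2)^{2p}|\det E_0|^2 .$$
By the maximum principle, the outer inequality also holds inside this circle.

For a set $\mathcal I$ of $n-j$ columns, let $Q_{\mathcal I}$ have $j$ orthonormal rows that annihilate $E_{\mathcal I}$. Then
$$d_j=\sum_{|\mathcal I|=n-j}\operatorname{vol}(E_{\mathcal I})^2\det(Q_{\mathcal I}\mathsf B\mathsf B^\top Q_{\mathcal I}^*).$$
This expression is monotone in $\mathsf B\mathsf B^\top$. Since $BB^\top\preceq\mathsf B\mathsf B^\top$ and $B$ has $p$ columns, we have $D_p^2\ge\det(EE^*+BB^\top)$.

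Moreover, $E_0=[E\ \ B]\begin{bmatrix}I\\-zF\end{bmatrix}$. For $|z|\le1$, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$|\det E_0|^2\le\det(EE^*+BB^\top)\det(I+F^\top F)\le\kappa^pD_p^2 .$$
Hence $\Omega_p(\epsilon)^{1/p}\le10\kappa^{5/2}$. Multiplying by $1/\epsilon$ and by $\|P(A,\mathsf B)\|\le\kappa$ proves the first claim. The second follows by transposition and (3). ∎

### B. Random Minors

From here on, we use the setting and notation of Theorem 2, with $B=\mathsf B\Gamma$.

**Lemma 1 (Distance to a complex hypersurface).** *Let $f$ be a nonzero real polynomial of degree at most $d$ in $m$ variables, and let $\xi\sim\mathcal N(\bar\xi,\sigma^2I_m)$. The probability that $f$ has a zero in $\mathbb C^m$ within distance $s$ of $\xi$ is at most $80\,d\,m^{3/2}s/\sigma$.*

*Proof.* Put $\varrho=40ms$. Call $v\in[-1,1]^m$ *good* if $t\mapsto f(\xi+tv)$ has no complex zero with $|t|\le\varrho$.

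Fix $v\ne0$, and condition on the component of $\xi$ orthogonal to $v$. Almost surely, $f$ has at most $d$ zeros on the resulting complex line. So $v$ fails to be good with probability at most $d\varrho\sqrt m/\sigma$. By Fubini's theorem and Markov's inequality, at least half of the cube is good, except with the probability in the statement.

For such a $\xi$, expand
$$\log\frac{f(\xi+v)}{f(\xi)}=\sum_{j\ge1}h_j(v)$$
near $v=0$ into real homogeneous polynomials. Factoring $f(\xi+tv)$ over its roots in $t$ shows that $|h_j(v)|\le d\varrho^{-j}$ for every good $v$.

The inequality of Brudnyi and Ganzburg [18] states that a real polynomial $h$ of degree $j$ satisfies
$$\sup_{\mathcal K}|h|\le\big(4m|\mathcal K|/|\mathcal E|\big)^j\sup_{\mathcal E}|h|$$
for every convex body $\mathcal K\subset\mathbb R^m$ and every subset $\mathcal E$ of positive measure. Thus $|h_j|\le d(8m/\varrho)^j$ on the whole cube.

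Let $w=a+ib$ with $\|w\|\le1/2$. The points $a+tb$, for $t\in[-1,1]$, lie in the cube. Bernstein's growth inequality, $|g(i)|\le(1+\sqrt2)^j\max_{[-1,1]}|g|$ for polynomials of degree $j$, therefore bounds $h_j(w)$. By homogeneity, for $\|w\|\le s$,
$$|h_j(w)|\le d\big(16(1+\sqrt2)ms/\varrho\big)^j\le d\,(0.97)^j .$$
The series converges uniformly on this complex ball. Hence $f(\xi+w)=f(\xi)\exp\sum_jh_j(w)$ has no zero there. ∎

**Lemma 2 (Large minors at every point).** *With probability at least $1-\beta$, the following holds for all $|z|\le1$. Some $n\times n$ minor of $[E(z)\ \ B]$ that uses at most $p$ columns of $B$ has modulus at least $\Lambda^{-cp}D_p(z)$.*

*Proof.* At most $(1+n\ell)^p$ minors contribute to $D_p$. They are real polynomials of degree at most $n$, so they span a space of dimension at most $n+1$. Choose among them a basis of maximal volume. By Cramer's rule, every other minor is a combination of the basis with coefficients of modulus at most one. So at each $z$, some basis minor has modulus at least $\Lambda^{-cp}D_p(z)$.

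Fix a basis minor $\mu(z)$. Suppose that it uses the columns $\mathcal I$ of $E$ and $j\le p$ library columns. If $j=0$, it is already a minor of $[E\ \ B]$.

Otherwise, let $\Gamma_0$ consist of the first $j+1$ columns of $\Gamma$. These exist because $k\ge1$. If $\mu(z)\ne0$, projecting along the range of $E_{\mathcal I}(z)$ shows that
$$\det[E_{\mathcal I}(z)\ \ \mathsf BX]=\gamma(z)\det(Q(z)X)\qquad\text{for all }X\in\mathbb C^{\ell\times j},\tag{7}$$
where $\gamma(z)$ is a scalar and $Q(z)$ has $j$ orthonormal rows. Taking $X$ to be the coordinate columns that define $\mu$ gives $|\gamma(z)|\ge|\mu(z)|$.

Let $f_1(z,\Gamma_0)$ and $f_2(z,\Gamma_0)$ be the left side of (7), with $X$ obtained by deleting the first or the second column of $\Gamma_0$. These are real polynomials of degree at most $n$ in $z$ and at most $p$ in $\Gamma_0$.

Whenever $\mu(z)\ne0$, (7) shows that they are nonzero multiples of two distinct maximal minors of the generic matrix $Q(z)\Gamma_0$. They are therefore nonzero and coprime as polynomials in $\Gamma_0$. It follows that the greatest common divisor of $f_1$ and $f_2$ depends on $z$ alone, and does not vanish where $\mu\ne0$.

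Divide by this divisor, and let $f(\Gamma_0)$ be the resultant of the two quotients with respect to $z$. If neither quotient involves $z$, let $f$ be the first quotient. In either case $f$ is nonzero and has degree at most $2np$. It vanishes at every complex $\Gamma_0$ for which $Q(z)\Gamma_0$ is rank deficient at some $z$ with $\mu(z)\ne0$.

If the $j$th singular value of $Q(z)\Gamma_0$ is at most $s$, then a complex perturbation of $\Gamma_0$ of Frobenius norm at most $s$ makes it zero. Take $s=\Lambda^{-c}$. By Lemma 1, the probability that this occurs at any $z$, for any of the basis minors, is at most $\beta$.

Outside that event, the Cauchy–Binet formula shows that some maximal minor of $Q(z)\Gamma_0$ has modulus at least $s^j/\sqrt{j+1}$. Equation (7) completes the proof. ∎

### C. Null Motions and Their Derivatives

Put $h=\lceil4nq/\epsilon\rceil$ and $D=nq(h+1)$. These integers are deterministic and at most $\Lambda^c$.

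**Lemma 3 (Null motions with nonvanishing inputs).** *Suppose that $\|\Gamma\|\le\Lambda$ and that the conclusion of Lemma 2 holds. Then there are null motions $(x^i,u^i)$, $i=1,\dots,q$, with complex coefficients and degree at most $D$, such that for all $|z|\le1$,*
$$\|(x^i(z),u^i(z))\|\le2,\qquad\Big(\sum_{i}\|u^i(z)\|^2\Big)^{1/2}\ge\delta:=\Lambda^{-cq/k}\,\Omega_p(\epsilon)^{-1/k}.$$

*Proof.* Put $r=1+\epsilon$ and $\Phi=[E\ \ -(\epsilon/\Lambda)B]$. Let $V$ be a minimal polynomial basis of the kernel of $\Phi$ [19]. It is an $(n+q)\times q$ matrix of full column rank at every $z\in\mathbb C$. After scaling, its maximal minors are the signed complementary minors of $\Phi$, divided by their greatest common divisor $g$. The sum of its column degrees is the largest degree of these minors, and so is at most $n$.

The matrix Fejér–Riesz theorem gives a $q\times q$ polynomial $W$ of degree at most $n$, invertible on $|z|\le r$, with $W^*W=V^*V$ on $|z|=r$. Define
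$$\Xi=VW^{-1}=\begin{bmatrix}\Xi_x\\ \Xi_u\end{bmatrix},\qquad\chi=g\det W .$$
The matrix $\Xi$ is isometric on $|z|=r$, so $\|\Xi\|\le1$ inside. On the same circle, $|\chi|^2=\det\Phi\Phi^*\le|\chi_\epsilon|^2$. The maximum principle, applied to $\chi/\chi_\epsilon$, gives $|\chi|\le|\chi_\epsilon|$ inside.

Up to sign, each maximal minor of $\Phi$ equals $\chi$ times the complementary minor of $\Xi$. If the former uses at most $p$ columns of $B$, the latter uses at least $k$ rows of $\Xi_u$. By Hadamard's inequality, the latter then has modulus at most $\|\Xi_u\|^k$. Lemma 2 gives
$$|\chi_\epsilon(z)|\,\|\Xi_u(z)\|^k\ge(\epsilon/\Lambda)^p\Lambda^{-cp}D_p(z)\qquad(|z|\le1).$$
Hence $\|\Xi_u(z)\|\ge\Lambda^{-cp/k}\Omega_p(\epsilon)^{-1/k}$.

It remains to clear denominators. Let
$$\pi(z)=\prod_\zeta\big(1-(z/\zeta)^h\big),$$
where $\zeta$ runs over the roots of $\det W$, with multiplicity. There are at most $nq$ of them. For $|z|\le1$ we have $|z/\zeta|^h\le(1+\epsilon)^{-h}\le1/(4nq)$, so $1/2\le|\pi(z)|\le2$. The matrix $\pi\Xi$ is a polynomial of degree at most $D$. Take $x^i$ and $u^i$ to be the $i$th columns of $\pi\Xi_x$ and $(\epsilon/\Lambda)\pi\Xi_u$. ∎

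The next lemma is the central step. Let $e_l$ denote the $l$th coordinate vector of $\mathbb R^\ell$.

**Lemma 4 (Differentiating a null motion).** *With probability at least $1-\beta$, the following holds. For every null motion $(x,u)$ of degree at most $D$, and all $l\le\ell$ and $j\le q$, there is a polynomial pair $(\dot x,\dot u)$ with*
$$E\dot x-B\dot u=u_j(z)\,\mathsf Be_l,\qquad\|(\dot x,\dot u)\|_{\mathcal H_\infty}\le\Lambda^c\|(x,u)\|_{\mathcal H_\infty}.$$

*Proof.* Let $\mathcal M(\Gamma)$ be the real matrix of the map $(x,u)\mapsto Ex-\mathsf B\Gamma u$, acting on the coefficients of polynomials of degree at most $D$. It is affine in $\Gamma$. Both of its dimensions are at most some $m\le\Lambda^c$.

Choose a set of rows $\mathcal M_0$ that is a row basis for generic $\Gamma$. Off the zero set of the nonzero polynomial $\det\mathcal M_0\mathcal M_0^\top$, the orthogonal projection onto $\ker\mathcal M$ is
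$$\Pi=I-\mathcal M_0^\top(\mathcal M_0\mathcal M_0^\top)^{-1}\mathcal M_0 .$$
Each entry of $\Pi$ lies in $[-1,1]$ and is a ratio of polynomials of degree at most $2m$.

On almost every line parallel to a coordinate axis, such an entry is either constant or takes each value at most $2m$ times. Its total variation on the line is thus at most $4m$. The density of $\Gamma_{lj}$ is at most $1/(2\sigma)$. Writing $\partial_{lj}$ for differentiation in $\Gamma_{lj}$, we obtain
$$\mathbf E|\partial_{lj}\Pi_{ab}|\le2m/\sigma .$$
Sum over all indices and apply Markov's inequality. With probability at least $1-\beta$, every $\partial_{lj}\Pi$ has norm at most $\Lambda^c$.

Differentiating $\mathcal M\Pi=0$ gives $\mathcal M\,\partial_{lj}\Pi=-(\partial_{lj}\mathcal M)\Pi$. A null motion is fixed by $\Pi$, and $-\partial_{lj}\mathcal M$ maps it to $u_j\mathsf Be_l$. Hence $(\dot x,\dot u)=(\partial_{lj}\Pi)(x,u)$ solves the required equation. In degree at most $D$, the coefficient norm and the $\mathcal H_\infty$ norm differ by a factor of at most $\sqrt{D+1}$. ∎

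### D. Proof of Theorem 2

We need an elementary form of the corona construction [16].

**Lemma 5 (Scalar Bézout identity).** *Let $f=(f_\alpha)$ be a vector of polynomials with $\|f\|\ge\delta$ and $\|f\|,\|f'\|\le M$ on the closed unit disk. There is a holomorphic vector $b$ on the open disk with*
$$\sum_\alpha b_\alpha f_\alpha=1,\qquad\|b\|\le\delta^{-1}+8M^2\delta^{-3}.$$

*Proof.* Put $\varphi=\bar f/\|f\|^2$. Then $\sum\varphi_\alpha f_\alpha=1$, $\|\varphi\|\le\delta^{-1}$ and $\|\bar\partial\varphi\|\le2M\delta^{-2}$.

Let $w_{\alpha\gamma}$ be the Cauchy transform over the unit disk of $\varphi_\alpha\bar\partial\varphi_\gamma$, so that $\bar\partial w_{\alpha\gamma}=\varphi_\alpha\bar\partial\varphi_\gamma$. This transform has norm at most $2$ on bounded functions, so $\|w\|_F\le4M\delta^{-3}$. Set
$$b_\alpha=\varphi_\alpha+\sum_\gamma(w_{\alpha\gamma}-w_{\gamma\alpha})f_\gamma .$$
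Antisymmetry gives $\sum b_\alpha f_\alpha=1$. The identities $\sum\varphi_\gamma f_\gamma=1$ and $\sum f_\gamma\bar\partial\varphi_\gamma=0$ give $\bar\partial b_\alpha=0$. The norm bound follows. ∎

By Markov's inequality, $\|\Gamma\|\le\Lambda$ with probability at least $1-\beta$. Intersect this event with those of Lemmas 2 and 4. Replacing $\beta$ by $\beta/3$ changes only the constant $c$.

Take the null motions of Lemma 3. Their $q^2$ scalar input components $u^i_j$ form a vector of norm at least $\delta$ on the closed disk. By Bernstein's derivative inequality, this vector and its derivative have norm at most $2\sqrt qD$. Lemma 5 gives holomorphic functions $b_{ij}$ with
$$\sum_{i,j}b_{ij}u^i_j=1,\qquad\|b\|\le\Lambda^c\delta^{-3}.$$

Fix $l$. Apply Lemma 4 to the motion $(x^i,u^i)$ with the indices $(l,j)$, multiply by $b_{ij}$, and sum over $i,j$. The right side of the resulting equation is $\mathsf Be_l$. Collecting these columns gives bounded holomorphic matrices $X,U$ such that
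$$EX-BU=\mathsf B,\qquad\left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|_{\mathcal H_\infty}\le\Lambda^c\delta^{-3}.\tag{8}$$
Taking real parts of the Taylor coefficients preserves (8).

Now fix $x_0$, and take the optimal noiseless trajectory for the whole library. Let $\xi(z)$ generate its states $x_1,x_2,\dots$, and let $\upsilon(z)$ generate its inputs. Then
$$E\xi-\mathsf B\upsilon=Ax_0,\qquad\|x_0\|^2+\|\xi\|_{\mathcal H_2}^2+\|\upsilon\|_{\mathcal H_2}^2=x_0^\top P(A,\mathsf B)x_0 .$$
By (8),
$$E(\xi-X\upsilon)-B(-U\upsilon)=Ax_0 .$$
Thus $-U\upsilon$ is an input sequence for the random design, and it produces the states $\xi-X\upsilon$ from $x_0$. Its cost is at most $\Lambda^c\delta^{-6}\,x_0^\top P(A,\mathsf B)x_0$.

Every initial state has finite cost, so $(A,B)$ is stabilizable. Substituting the value of $\delta$, and using $q/k=1+p/k$, proves the theorem. ∎

## VII. Conclusion

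For LQG problems with identity weights and noise covariances, the index $\mathfrak F_p$ separates fragility that belongs to the plant and its libraries from fragility introduced by the design. It does so up to polynomial factors and a doubling of the number of channels. Fragility of the second kind can be avoided without a model, and the resulting system can be stabilized at polynomial cost from polynomially many samples. The degree of the loss is of order $1+p/k$, and no plant-independent design improves its growth in $p/k$.

Our random channels mix many library devices, and the results do not cover sparse selection. They also do not cover singular weights, such as those in the Doyle-type example of [1]. The best absolute constants in the exponents remain open.
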